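# Larger cost bounds can degrade MPC for tracking without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) for tracking can be stabilized without terminal ingredients by imposing a bound $\eta$ on the predicted tracking cost. The known performance guarantees need $\eta$ to be so large that the target itself is a feasible artificial reference. In this work, we show that below this threshold a larger $\eta$ can make the closed loop worse, and we determine by how much. We construct a nonlinear plant with two states, one input, box constraints and quadratic costs. From rest at a large distance $D$ from the target, its optimal cost $V_\infty$ is of order $D^2$, but its closed-loop cost is of order $D^3\min\{\eta,\lambda D\}$, where $\lambda\ge1$ is the offset weight. This holds for every tuning that meets the standard stability conditions and has $\eta\le\kappa V_\infty$, for any fixed $\kappa<1$. We also prove a matching upper bound, up to the usual suboptimality factor, for locally cost controllable plants with a quadratic stage cost and a regular, quadratically bounded offset cost. In this class, the worst-case cost grows as $V_\infty^{5/2}$, and the threshold $\eta\ge V_\infty$ for asymptotic optimality cannot be lowered by any constant factor.

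## I. Introduction

Model predictive control (MPC) computes a feedback for a constrained system by optimizing over a finite horizon at every time step [1]. *MPC for tracking* [2], [3] lets the optimizer also choose an artificial reference, whose distance to the target is penalized by an offset cost. Distant targets can then be reached with short horizons. Soloperto, Köhler and Allgöwer [4] removed the terminal ingredients from this scheme. They require instead that the predicted tracking cost is at most a parameter $\eta$, and that the horizon $N$ is long compared to $\eta$.

For a fixed reference, the performance of MPC without terminal constraints has been studied extensively, see e.g. [5]–[7]. For MPC for tracking with terminal ingredients, a transient estimate is given in [8], where the offset cost is scaled by a weight $\lambda(N)\to\infty$. The closest work to ours is that of Ehmann, Köhler and Allgöwer [9], who treat the scheme of [4]. They prove a transient estimate and asymptotic optimality when $\eta$ exceeds a threshold that makes the target feasible from the start.

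Their results do not cover smaller $\eta$, which is the case in which the artificial reference is needed. In their simulation, performance improves from $\eta=0.5$ to $\eta=10$, and the latter value recovers the optimal trajectory although the optimal cost is about $209$. This suggests that the threshold could be relaxed, and that the only price of a larger $\eta$ is a longer horizon. They also ask for a relation between $\eta$ and $N$ that leaves a single design parameter.

In this work, we show that both suggestions fail under the assumptions of [9]. Our plant starts at rest at a large distance $D$ from the target, inside a sufficiently large box. For $\lambda=N+1$, fixed $\kappa\in(0,1)$, and every horizon that meets the stability condition of [9], it behaves as follows.

| Cost bound | Closed-loop cost |
|---|---|
| constant | $\Theta(D^3)$ |
| $\eta\le\kappa V_\infty$ | $\Theta(\eta D^3)$ |
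| $\eta=\kappa V_\infty$ | $\Theta(D^5)$ |
| $\eta\ge V_\infty$ | $\Theta(D^2)$, tending to $V_\infty$ as $N\to\infty$ |

Thus, a cost bound of 99% of the optimal cost can be worse than the smallest permitted bound by a factor of order $V_\infty$. Our upper estimate shows that the second and third rows are, up to constants, the worst possible in the class considered. As a consequence, on this plant no target-independent rule $\eta(N)$ can recover optimality without making long horizons arbitrarily worse than short ones.

It is known that MPC performance need not be monotone in the horizon [10]. The effect here is different, since it persists as $N\to\infty$. Every prediction contains a recovery phase, which the closed loop keeps postponing because the reference moves. Related forms of postponement occur in economic MPC [11] and in time-inconsistent planning [12].

*Notation:* We write $|v|_{v'}=\|v-v'\|_2$, and $\|v\|_W=(v^\top Wv)^{1/2}$ for $W\succeq0$.

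## II. Problem formulation

Consider $x^+=f(x,u)$ with continuous $f$ and a compact constraint set $\mathbb Z$ for $(x,u)$. The references $r=(x_r,u_r)\in\mathbb S$ are the equilibria in a closed set $\mathbb Z_r\subseteq\operatorname{int}\mathbb Z$, and $r_{\rm d}=(x_{\rm d},u_{\rm d})\in\mathbb S$ is the target. Throughout, the stage cost is quadratic:
$$\ell(x,u,r)=\|(x,u)-r\|_W^2,\qquad W=\operatorname{diag}(Q,R),\quad Q\succ0,\ R\succeq0 .$$
Performance is measured by $\sum_{t\ge0}\ell(x_t,u_t,r_{\rm d})$. Its infimum over all trajectories in $\mathbb Z$ that start at $x$ is denoted by $V_\infty(x)$.

The offset cost $T:\mathbb S\to\mathbb R_{\ge0}$ is continuous and satisfies the following condition.

**Assumption 1.** There are $c_T,c_2>0$ and $c_1\ge1$ such that $T(r)\le c_T|x_r|_{x_{\rm d}}^2$ on $\mathbb S$, and for all $r\in\mathbb S$ and $\theta\in[0,1]$ some $\hat r\in\mathbb S$ satisfies
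$$|\hat r|_r\le c_1\theta|r|_{r_{\rm d}},\qquad T(\hat r)\le T(r)-c_2\theta|r|_{r_{\rm d}}^2 .$$

The second part is [9, Assm. 6]. With $\theta=1$, it gives $T(r)\ge c_2|r|_{r_{\rm d}}^2$. The quadratic upper bound is more restrictive than [9, Assm. 1]. Assumption 1 holds, e.g., if $\mathbb S$ is convex, $u_r$ is a Lipschitz function of $x_r$, and $T(r)=\|r-r_{\rm d}\|_S^2$ with $S\succ0$.

## III. MPC for tracking

Let $V_N(x,r)$ be the minimum of $\sum_{k=0}^{N-1}\ell(x(k),u(k),r)$ over all trajectories with $x(0)=x$ and $(x(k),u(k))\in\mathbb Z$ for $k<N$. We assume local cost controllability as in [9, Assm. 5].

**Assumption 2.** There are $\sigma>0$ and $\gamma\ge1$ such that $V_N(x,r)\le\gamma\ell(x,u,r)$ for all $N\ge1$, $r\in\mathbb S$ and $(x,u)\in\mathbb Z$ with $\ell(x,u,r)\le\sigma$.

At the state $x_t$, the scheme of [4], [9] solves
$$H_t=\min\{V_N(x_t,r)+\lambda T(r)\ :\ r\in\mathbb S,\ V_N(x_t,r)\le\eta\}.\tag{1}$$
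It picks a minimizer $r_t$ and applies the first input $u_t$ of an optimal sequence for $V_N(x_t,r_t)$. All results hold for every choice of minimizers. We write
$$\ell_t=\ell(x_t,u_t,r_t),\qquad v_t=V_N(x_t,r_t),\qquad J(x_0)=\sum_{t\ge0}\ell(x_t,u_t,r_{\rm d}).$$

A tuning $(N,\eta,\lambda)$ is *admissible* if $\lambda\ge1$ and the stability conditions of [9, Thm. 1] hold:
$$\eta\ge\gamma\sigma,\qquad N>N_\eta=\tfrac\eta\sigma\max\{1,\gamma-1\}.$$
The suboptimality factor is $\alpha_N=1-\frac{\eta(\gamma-1)}{\sigma N}\in(0,1]$. It is at least $1/2$ if $N\ge2N_\eta$.

**Lemma 1.** Let Assumption 2 hold, $\eta\ge\gamma\sigma$ and $V_N(x,r)\le\eta$.

(a) If $N>N_\eta$ and $u$ is the first input of an optimal sequence, then
$$V_N(f(x,u),r)\le V_N(x,r)-\alpha_N\ell(x,u,r).$$

(b) If $\hat r\in\mathbb S$ and $\|\hat r-r\|_W\le\delta\le\sqrt\sigma/2$, then
$$\sqrt{V_N(x,\hat r)}\le\sqrt{V_N(x,r)}+3\delta\sqrt{\eta/\sigma}.$$

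The proof is given in Appendix A. Part (a) is standard [4], [6]. For admissible tunings, it gives recursive feasibility and
$$H_{t+1}\le H_t-\alpha_N\ell_t.\tag{2}$$
Part (b) bounds the price of moving the reference. This price grows with $\eta$, which is the source of the effect studied here.

## IV. Upper performance estimate

We first bound the closed-loop cost for every admissible tuning. The letter $C$ denotes constants that depend only on $Q,R,\gamma,\sigma,c_T,c_1,c_2$. In particular, they do not depend on the tuning or the size of $\mathbb Z$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let the tuning be admissible, and let (1) be feasible at $x_0$. Write $V_\infty=V_\infty(x_0)$.

(i) If $x_0=x_r$ for some $r\in\mathbb S$ and $D=|x_0|_{x_{\rm d}}\ge1$, then $\alpha_NJ(x_0)\le CD^3\min\{\eta,\lambda D\}$.

(ii) In general, $\alpha_NJ(x_0)\le CV_\infty(1+V_\infty)^{3/2}$.

(iii) If $\eta\ge V_\infty$, then $\alpha_NJ(x_0)\le\big(1+C\sqrt{(1+V_\infty)/\lambda}\big)^2V_\infty$.

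Part (iii) is a version of [9, Thm. 3] with an explicit threshold, included for comparison.

*Proof.* Put $a=c_1\|W\|^{1/2}$ and $b=c_2/a$. For $r\in\mathbb S$ and $\delta>0$, define a reference $\hat r$ with $\|\hat r-r\|_W\le\delta$ as follows. If $\delta\ge a|r|_{r_{\rm d}}$, take $\hat r=r_{\rm d}$. Otherwise, use Assumption 1 with $\theta=\delta/(a|r|_{r_{\rm d}})$, which gives
$$T(\hat r)\le T(r)-b\delta|r|_{r_{\rm d}}.\tag{3}$$
We call $\hat r$ the $\delta$-shift of $r$.

*Step 1: the offset is controlled by $\ell_t$.* This step follows the idea of [4, Prop. 2] and [8, Lem. 2]. Suppose $\ell_t\le\sigma/4$, and take $\delta>0$ in $[\sqrt{\ell_t},\sqrt\sigma/2]$. The $\delta$-shift of $r_t$ satisfies $\ell(x_t,u_t,\hat r)\le4\delta^2\le\sigma$, so $V_N(x_t,\hat r)\le4\gamma\delta^2\le\eta$. Optimality of $r_t$ yields
$$\lambda\big(T(r_t)-T(\hat r)\big)\le4\gamma\delta^2 .$$
Hence $\lambda c_2|r_t|_{r_{\rm d}}^2\le4\gamma\delta^2$ or $\lambda b|r_t|_{r_{\rm d}}\le4\gamma\delta$. Using $\lambda\ge1$ and letting $\delta\downarrow\sqrt{\ell_t}$, we get $\lambda|r_t|_{r_{\rm d}}^2\le C\ell_t$.

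If instead $\ell_t>\sigma/4$, then (2) gives $\lambda|r_t|_{r_{\rm d}}^2\le H_0/c_2\le CH_0\ell_t$. In both cases, the triangle inequality shows
$$\ell(x_t,u_t,r_{\rm d})\le\big(1+C\sqrt{(1+H_0)/\lambda}\big)^2\ell_t.\tag{4}$$

*Step 2: the sum of the $\ell_t$.* Let $\tau\le\infty$ be the first time with $H_\tau\le2\eta$. Consider $t$ with $t+1<\tau$ and $\ell_t>0$. Let $\hat r$ be the $\delta_t$-shift of $r_t$, where $\delta_t=\alpha_N\sqrt\sigma\,\ell_t/(6\eta)\le\sqrt\sigma/6$. By Lemma 1 and $v_t\le\eta$,
$$\sqrt{V_N(x_{t+1},\hat r)}\le\sqrt{v_t-\alpha_N\ell_t}+\frac{\alpha_N\ell_t}{2\sqrt\eta}\le\sqrt{v_t}.$$
Thus $\hat r$ is feasible at time $t+1$. It differs from $r_{\rm d}$ because $H_{t+1}>2\eta$. So (3) applies, and $H_{t+1}\le H_t-\lambda b\delta_t|r_t|_{r_{\rm d}}$.

Moreover, $\lambda c_T|r_t|_{r_{\rm d}}^2\ge H_t-\eta\ge H_t/2$. Therefore
$$\sqrt{H_t/\lambda}-\sqrt{H_{t+1}/\lambda}\ge b\delta_t/\sqrt{8c_T}.$$
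Summing gives $\alpha_N\sum_{t+1<\tau}\ell_t\le C\eta\sqrt{H_0/\lambda}$. The remaining terms, if present, satisfy $\ell_{\tau-1}\le\eta$ and, by (2), $\alpha_N\sum_{t\ge\tau}\ell_t\le2\eta$. Together with (2) summed from $t=0$, this proves
$$\alpha_N\sum_{t\ge0}\ell_t\le\min\Big\{H_0,\ C\eta\big(1+\sqrt{H_0/\lambda}\big)\Big\}.\tag{5}$$

*Step 3: bounds on $H_0$.* In case (i), $H_0\le\lambda c_TD^2$. In case (iii), $r_{\rm d}$ is feasible and $H_0\le V_\infty$. Both claims follow from (4) and (5).

For $\eta\ge V_\infty$, (ii) follows from (iii). For $\eta<V_\infty$, both $\|x_0-x_{r_0}\|_Q^2$ and $\|x_0-x_{\rm d}\|_Q^2$ are at most $V_\infty$. Hence $H_0/\lambda\le\eta+T(r_0)\le CV_\infty$, and (ii) follows from (4) and (5). ∎

The bound in (i) increases with $\eta$ and $\lambda$, the two parameters that asymptotic optimality requires to be large. The next section shows that the true cost can do the same.

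## V. Lower performance estimate

Consider the plant with state $x=(p,s)$ and scalar input $u$ given by
$$p^+=p+u,\qquad s^+=\frac{s}{\max\{s,\ \phi(u)-s\}},\qquad \phi(u)=\Big(1+\frac{|u|}{20}\Big)^2.\tag{6}$$
The denominator is at least $1/2$, so the dynamics are locally Lipschitz on $\mathbb R^3$. For $P\ge D\ge2$, take
$$\mathbb Z=[-2P,2P]\times[0,2]\times[-4P,4P],\qquad \mathbb Z_r=\mathbb S=\{(\rho,1,0):|\rho|\le P\}.$$
The target is $\rho=0$, the offset cost is $T=\rho^2$, and the initial state is the steady state $x_0=(D,1)$. We choose $Q=I$ and $R=0$, as in the simulation of [9]. No constant below depends on $P$.

Assumption 1 holds with $c_T=c_1=c_2=1$, using $\hat\rho=(1-\theta)\rho$. If $\ell\le1/9$, then $s\ge2/3$ and $|p-\rho|\le1/3$. The input $u=\rho-p$ then satisfies $\phi(u)\le2s$ and reaches the reference in one step. Hence Assumption 2 holds with
$$\sigma=1/9,\qquad\gamma=1,\qquad\alpha_N=1 .$$
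A tuning is therefore admissible if and only if $\eta\ge1/9$, $N>9\eta$ and $\lambda\ge1$. Since the costs are quadratic and $\mathbb Z$ is a box, [9, Assm. 1–4] hold as well.

For $s\in(0,1]$, we call $M=1/s$ the *wear* of the actuator. In this coordinate,
$$M^+=\max\{1,\ \phi(u)M-1\},\qquad \ell=(p-\rho)^2+g(M),\qquad g(M)=(1-1/M)^2<1.\tag{7}$$
Motion multiplies the wear, and each time step removes one unit of it. At $M=1$, the plant can travel at speed $8$ indefinitely, since $\phi(8)<2$. At a large $M$, the speed that keeps the wear constant is only about $10/M$.

**Lemma 2.** Let $x=(p,1/M)$ with $|p|\le2P$ and $M\ge1$. Let $r=(\rho,1,0)\in\mathbb S$ and $d=p-\rho$.

(a) For every horizon, including the infinite one, $V_N(x,r)\le d^2+g(M)+\phi(d)M$.

(b) If $V_N(x,r)\le\eta<N/9$, then $M<4\eta+2$ and $V_N(x,r)\ge M-2-2\ln M$.

*Proof.* (a) Apply $u=-d$ and then zero inputs. After the first step, the wear is some $M'\le\phi(d)M$. From then on, fewer than $M'$ states have wear above $1$, and each of them costs less than $1$.

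(b) Let $n=\lfloor M\rfloor$. For $k\le n-2$, the wear after $k$ steps is at least $n-k\ge2$, so the stage cost is at least $1/4$. Since $N/4>\eta$, all these steps lie within the horizon. Hence
$$V_N(x,r)\ge\sum_{i=2}^n(1-1/i)^2\ge\max\{(n-1)/4,\ n-1-2\ln n\},$$
which gives both claims. ∎

In particular, the optimal cost from $x_0$ satisfies
$$D^2\le V_\infty\le D^2+\phi(D)=\tfrac{401}{400}D^2+\tfrac{D}{10}+1\le2D^2.\tag{8}$$

The next lemma states the key property of the plant. An optimal prediction moves almost all the way to its reference at once, and recovers afterwards.

**Lemma 3.** Let $x$ and $r$ be as in Lemma 2, and let $N\ge2$. Every optimal trajectory for $V_N(x,r)$ satisfies $|p(1)-\rho|\le1$.

The proof is given in Appendix B. We can now state the main result.

**Theorem 2.** For every $\kappa\in(0,1)$, there are $c_\kappa,D_\kappa>0$ such that the following holds for the plant (6). If $D\ge D_\kappa$, then every admissible tuning with $\eta\le\kappa V_\infty$ satisfies
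$$c_\kappa D^3\min\{\eta,\lambda D\}\le J(x_0)\le CD^3\min\{\eta,\lambda D\},$$
where $C$ is an absolute constant.

*Proof.* The upper bound is Theorem 1(i). For the lower bound, write $x_t=(p_t,1/M_t)$ and $r_t=(\rho_t,1,0)$. Lemmas 2(b) and 3 give
$$M_t<4\eta+2,\qquad|p_{t+1}-\rho_t|\le1\qquad\text{for all }t\ge0.\tag{9}$$

*Step 1: the first move leaves a fixed fraction of the distance.* By (9) and $\ell_0\le\eta$, we have $|u_0|\le\sqrt\eta+1$ and $\ell_0\ge u_0^2-2|u_0|$. Also, $M_1\ge\phi(u_0)-1\ge u_0^2/400$. Lemmas 1(a) and 2(b) yield
$$\eta\ge\ell_0+V_N(x_1,r_0)\ge\tfrac{401}{400}u_0^2-2|u_0|-2-2\ln(4\eta+2).$$
With $\eta\le\kappa V_\infty$ and (8), this gives $u_0^2\le\kappa D^2+O(D)$, with an absolute implied constant. For $D_\kappa$ large enough, it follows that
$$E:=D-|u_0|\ge\varepsilon D\ge4,\qquad\varepsilon=(1-\sqrt\kappa)/2 .$$
Let $\tau$ be the first time with $p_\tau<E/2$. Then $\tau\ge2$, and $\tau$ is finite because $J(x_0)$ is finite. Define
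$$\bar\eta=\min\{\eta,\lambda E/36\}\ge1/9,\qquad\nu=\bar\eta/406 .$$

*Step 2: the predicted cost stays high.* We claim that $v_t\ge\bar\eta$ for $0\le t\le\tau-2$. For such $t$, (9) gives $\rho_t\ge E/2-1\ge E/4$.

Suppose $v_t<\bar\eta$, and replace $\rho_t$ by $\rho_t-\delta$ with a small $\delta>0$. By Lemma 1(b), applied with $\bar\eta$ in place of $\eta$, the new tracking cost is at most $(\sqrt{v_t}+9\delta\sqrt{\bar\eta})^2$. This is below $\eta$ for small $\delta$. The change in the objective of (1) is at most
$$\big(18\sqrt{v_t\bar\eta}-2\lambda\rho_t\big)\delta+(81\bar\eta+\lambda)\delta^2 .$$
Since $18\sqrt{v_t\bar\eta}<18\bar\eta\le\lambda E/2\le2\lambda\rho_t$, this is negative for small $\delta$, contradicting optimality.

*Step 3: the wear stays high.* For the same $t$, (9) and Lemma 2(a) give
$$v_t=\ell_t+V_{N-1}(x_{t+1},r_t)\le\big[(1+|u_t|)^2+1\big]+\big[2+\phi(1)M_{t+1}\big].$$
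By (7), $(1+|u_t|)^2\le1+400(\phi(u_t)-1)\le1+400M_{t+1}$. Hence $v_t\le406M_{t+1}$, and Step 2 shows
$$M_t\ge\nu\qquad\text{for }1\le t\le\tau-1.\tag{10}$$

*Step 4: high wear forces slow motion.* From $M_{t+1}+1\ge\phi(u_t)M_t$, we obtain
$$\sqrt{M_t}\,|u_t|/20\le\sqrt{M_{t+1}+1}-\sqrt{M_t}.$$
Sum this over $1\le t\le\tau-1$. These inputs cover a distance of at least $p_1-p_\tau>E/2$. Using (9), (10) and $\sqrt{M+1}-\sqrt M\le1/(2\sqrt M)$, we get
$$\frac{\sqrt\nu\,E}{40}\le\sqrt{M_\tau+1}+\sum_{t=2}^{\tau-1}\big(\sqrt{M_t+1}-\sqrt{M_t}\big)\le\sqrt{4\eta+3}+\frac{\tau}{2\sqrt\nu}.$$
Each of the first $\tau$ steps contributes at least $E^2/4$ to $J(x_0)$. Thus
$$J(x_0)\ge\frac{\nu E^2}{4}\left(\frac E{20}-2\sqrt{\frac{4\eta+3}{\nu}}\right).\tag{11}$$

Finally, $\nu\ge\frac{\varepsilon}{36\cdot406}\min\{\eta,\lambda D\}$. Since $1/9\le\eta\le2D^2$ and $\lambda\ge1$, the square root in (11) is $O(\sqrt D)$, with a constant that depends only on $\kappa$. After increasing $D_\kappa$, the bracket in (11) is at least $E/40$. Hence $J(x_0)\ge\nu\varepsilon^3D^3/160$, which proves the claim. ∎

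The proof also explains the loss. Every prediction reaches the region $\ell\le\sigma$, where the wear is small, within $9\eta$ steps. In closed loop, however, each step of recovery frees a little of the cost bound. The optimizer spends it on moving the reference, and the resulting motion renews the wear. For $\lambda\ge\eta$, recovery is postponed in this way for at least of order $\eta D$ steps.

## VI. Consequences for the choice of parameters

We first locate the threshold in the asymptotic optimality result [9, Thm. 3].

**Corollary 1.** Consider (6) with $\lambda=N+1$.

(a) If $\eta\ge V_\infty$ is fixed, then $J(x_0)\to V_\infty$ as $N\to\infty$.

(b) For every $\kappa\in(0,1)$, there is $c'_\kappa>0$ such that $\eta=\kappa V_\infty$ gives $J(x_0)\ge c'_\kappa V_\infty^{5/2}$ for all sufficiently large $D$ and all $N>9\eta$.

*Proof.* Part (a) follows from Theorem 1(iii). Part (b) follows from Theorem 2 and (8), since $\lambda D\ge\eta$. ∎

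Hence the growth rate $V_\infty^{5/2}$ in Theorem 1(ii) is sharp. Moreover, no condition $\eta\ge\kappa V_\infty$ with $\kappa<1$ can guarantee optimality, even up to a factor that depends on $\kappa$, the weights and the constants in Assumptions 1 and 2.

For a numerical illustration, take $D=10^5$, any $N>9\cdot10^6$ and $\lambda=N+1$.

- Let $\eta=64$. At $s=1$, every feasible reference can be reached in one step without wear. The closed loop is therefore $p^+=\max\{p-8,\ p/(1+\lambda)\}$, and $J(x_0)<4.2\cdot10^{13}$.
- Let $\eta=10^6$. Then $E\ge D-1001$ and $\bar\eta=\eta$. Inequality (11), whose derivation needs only $E\ge4$, gives $J(x_0)>2.9\cdot10^{16}$.

Relaxing the constraint, with everything else unchanged, multiplies the cost by more than $690$.

Next, we turn to the one-parameter design asked for in [9].

**Corollary 2.** Let $(N,\eta(N),\lambda(N))$, $N\ge N_0$, be admissible tunings for (6) that do not depend on $D$ and $P$. Let $J^{(N)}$ be the resulting cost from $x_0$. If $J^{(N)}\to V_\infty$ for every $D$, then $\eta(N)\to\infty$. Moreover, there is an absolute constant $c>0$ such that, for each $N$ and all sufficiently large $D$,
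$$\frac{J^{(N)}}{J^{(N_0)}}\ge c\,\frac{\eta(N)}{\eta(N_0)} .$$

*Proof.* Use Theorem 2 with $\kappa=1/2$. Suppose $\eta(N)$ is bounded along a subsequence. For a fixed large $D$, this subsequence satisfies $J^{(N)}\ge c_{1/2}D^3/9>2D^2\ge V_\infty$, which contradicts convergence. For fixed $N$ and large $D$, Theorem 2 gives $J^{(N)}\ge c_{1/2}\eta(N)D^3$ and $J^{(N_0)}\le C\eta(N_0)D^3$. ∎

This obstruction is specific to problem (1). If $r_{\rm d}$ is known, a switch in the spirit of dual-mode MPC [13] avoids it by using the large cost bound only for the target itself.

**Proposition 1.** Let Assumptions 1 and 2 hold. Fix the feedback $\mu_0$ of one admissible tuning, feasible at $x_0$, with cost $J^0(x_0)$. Given $\eta\ge\gamma\sigma$ and $N>N_\eta$, apply the first optimal input for $V_N(x,r_{\rm d})$ whenever $V_N(x,r_{\rm d})\le\eta$, and apply $\mu_0$ otherwise. The resulting cost is at most $J^0(x_0)/\alpha_N$. If $\eta\ge V_\infty(x_0)$, it is at most $V_\infty(x_0)/\alpha_N$.

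*Proof.* Until the first switch, at some time $\tau$, the trajectory is that of $\mu_0$. By Lemma 1(a), the controller never switches back, and its remaining cost is at most $V_N(x_\tau,r_{\rm d})/\alpha_N\le V_\infty(x_\tau)/\alpha_N$. The remaining cost of $\mu_0$ is at least $V_\infty(x_\tau)$. If $\eta\ge V_\infty(x_0)$, then $\tau=0$. ∎

With $\eta=\sigma\sqrt N$ and $N>\gamma^2$, this controller has the single parameter $N$, and $\alpha_N=1-(\gamma-1)/\sqrt N\to1$. It is thus asymptotically optimal, and never worse than the baseline by more than the factor $1/\alpha_N$.

## VII. Conclusion

We showed that the cost bound in MPC for tracking without terminal constraints has a price beyond a longer horizon. On the plant (6) with $\lambda=N+1$, the closed-loop cost grows in proportion to $\eta$ up to any fixed fraction of the optimal cost, although the scheme is asymptotically optimal once $\eta$ reaches that cost. For quadratic stage costs and under Assumptions 1 and 2, the resulting order $V_\infty^{5/2}$ is the worst possible, up to the factor $1/\alpha_N$. Our lower bound matches Theorem 1(i) only in the range $\eta\le\kappa V_\infty$ of this example, and it uses nonlinear dynamics. We leave open whether an unbounded loss can occur for linear systems with convex constraints.

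## Appendix

### A. Proof of Lemma 1

Let $l_0,\dots,l_{N-1}$ be the stage costs of an optimal trajectory. Put $S_k=\sum_{j\ge k}l_j$, $S_N=0$ and $\Gamma=\eta/\sigma\ge\gamma$. If $l_k\le\sigma$, optimality of the tail and Assumption 2 give $S_k\le\gamma l_k$. Otherwise, $S_k\le\eta=\Gamma\sigma$. Hence
$$S_k\le\Gamma\min\{l_k,\sigma\}.\tag{12}$$

(a) Since $N>\Gamma\ge1$, there is $j\ge1$ with $l_j\le S_0/N$. Indeed, if $l_0>0$, then $S_0/N<l_0$, and if $l_0=0$, then all $l_k$ vanish. By (12), $l_j\le\sigma$ and $l_j\le\Gamma l_0/N$. Starting from the successor state, follow the trajectory up to index $j$, and then use Assumption 2. The cost is at most
$$S_0-l_0+(\gamma-1)l_j\le S_0-\alpha_Nl_0 .$$

(b) If $S_k>0$, then (12) gives
$$\sqrt{l_k}\le\sqrt\Gamma\,l_k/\sqrt{S_k}\le2\sqrt\Gamma\big(\sqrt{S_k}-\sqrt{S_{k+1}}\big).$$
Thus $\sum_k\sqrt{l_k}\le2\sqrt{\Gamma S_0}$. Follow the trajectory until the first index $j$ with $l_j\le\delta^2$, or to the end if there is none. For $k<j$, the stage cost with respect to $\hat r$ is at most $(\sqrt{l_k}+\delta)^2\le l_k+3\delta\sqrt{l_k}$. At index $j$, it is at most $4\delta^2\le\sigma$, so Assumption 2 completes the trajectory at a cost of at most $4\gamma\delta^2$. Therefore
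$$V_N(x,\hat r)\le S_0+6\delta\sqrt{\Gamma S_0}+4\Gamma\delta^2\le\big(\sqrt{S_0}+3\delta\sqrt\Gamma\big)^2.\qquad∎$$

### B. Proof of Lemma 3

Here, indices refer to the prediction. Write $d_k=p(k)-\rho$, and let $M_k=1/s_k$ be the wear. Any trajectory whose positions lie between $p$ and $\rho$ satisfies the constraints. The map in (7) is nondecreasing in $M$ and $|u|$, and $0\le g'(M)\le2/M^2$ for $M\ge1$.

We use induction on $N$. For $N=2$, the choice $d_1=0$ makes the second stage cost less than $1$. Hence every optimal trajectory has $|d_1|<1$.

Let $N\ge3$ and, by symmetry, $d_0\ge0$. Replacing $d_k$ by $\min_{j\le k}|d_j|$ increases no $|u_k|$, no wear and no stage cost. The new trajectory is therefore optimal, and $|d_1|$ is unchanged, since otherwise the cost would decrease. So we may assume $d_0\ge d_1\ge\dots\ge0$. The tail from index $1$ is optimal for the horizon $N-1$, so $d_2\le1$ by induction.

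Suppose that $d_1>1$. Put $w=d_1-d_2>0$ and $\beta=\phi(w)-1$. Then
$$\beta=w/10+w^2/400\le0.11\,wd_1.\tag{13}$$
Merge the first two moves: set $d_1'=d_2$ and keep all other positions. This lowers the position cost by $d_1^2-d_2^2\ge wd_1$. We show that it raises the wear cost by at most $9\beta$. By (13), this contradicts optimality.

*Indices 1 and 2.* We have $\phi(|u_0|+w)\le\phi(u_0)\phi(w)$ and $\phi(u_0)M_0\le M_1+1$. Hence
$$M_1'\le M_1+\beta(M_1+1),\qquad M_2'=\max\{1,M_1'-1\}\le M_2+\beta .$$
In particular, $g(M_1')-g(M_1)\le2\beta(M_1+1)/M_1^2\le4\beta$.

*The remaining indices.* From index $2$ on, both trajectories use the same inputs, whose absolute values sum to at most $d_2\le1$. The numbers $\beta_k=\phi(u_k)-1$, $k\ge2$, therefore sum to at most $0.11$.

For these inputs, regard $\Phi=\sum_{k=2}^{N-1}g(M_k)$ as a function of $M_2\ge1$. Each $M_k$ is a continuous, nondecreasing and piecewise affine function of $M_2$. It suffices to show that $\Phi'\le5$ at every $M_2>1$ that is not a breakpoint of these functions, since then $\Phi(M_2')\le\Phi(M_2)+5\beta$.

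Let $j\le N-1$ be the largest index such that $M_2,\dots,M_j$ all exceed $1$. The derivative of $M_k$ with respect to $M_2$ is at most $\prod_i(1+\beta_i)\le e^{0.11}$ for $k\le j$, and it is zero for $k>j$. For $2\le k<j$, we have $M_{k+1}=(1+\beta_k)M_k-1$. Multiplying by $s_ks_{k+1}$ gives
$$s_k\le1.11\,s_{k+1},\qquad s_ks_{k+1}\le s_{k+1}-s_k+\beta_k .$$
Consequently, $\sum_{k=2}^js_k^2\le1+1.11\,(1+0.11)$, and
$$\Phi'\le2e^{0.11}\sum_{k=2}^js_k^2\le2e^{0.11}(1+1.11^2)<5.\qquad∎$$
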